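\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\def \bN {\mathbb N}
\def \bZ {\mathbb Z}
\def \bR {\mathbb R}
\def \bC {\mathbb C}
\def \cB {{\cal B}}
\def \cE {{\cal E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{\bf Uniform Sampling Is Asymptotically Optimal at a Given Density for the Local Reconstruction of Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a value of a function of one variable with bandwidth $\delta$ can be recovered from $N$ exact samples. The error is taken in the worst case over the point and over the unit ball of the Paley--Wiener space. Its order was recently determined for the case where the samples are taken at the $N$ nearest integers. We allow the samples to be drawn adaptively from an arbitrary locally finite sampling set, in which repeated nodes carry consecutive derivatives. For fixed $0<\delta<\pi$, we prove that the smallest error over all sets of lower Beurling density at most one is asymptotic to $\sqrt{2\sin(\delta/2)/(\pi N)}\,\tan^N(\delta/4)$ as $N\to\infty$. An explicit regularized formula on the nearest integers attains this value, so nonuniform sampling cannot improve even the leading constant. Among fixed periodic sets of density one, only the translates of the integers attain it. We also prove that for every fixed sampling set of lower density $D>\delta/\pi$, the $N$th root of the smallest error tends to $\tan(\delta/(4D))$.
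\end{abstract}

\section{Introduction}

For $\delta>0$, let
$$
\cB_\delta:=\big\{f\in L^2(\bR)\cap C(\bR):\supp\hat f\subseteq[-\delta,\delta]\big\},\qquad
\hat f(\xi):=\frac1{\sqrt{2\pi}}\int_\bR f(x)e^{-ix\xi}dx,
$$
be the {\it Paley--Wiener space} with the norm $\|\cdot\|$ of $L^2(\bR)$. If $\delta<\pi$, then a value $f(t)$ can be computed to exponential accuracy from the samples of $f\in\cB_\delta$ at the $N=2n$ integers nearest to $t$. The Gaussian regularized Shannon series \cite{Qian,Wei98} does so with error $O(n^{-1/2}e^{-(\pi-\delta)n/2})$ \cite{LinZhang17}. Lin \cite{Lin} gave a lower bound with the same exponent for a range of $\delta<\pi/2$; see also \cite{ChenZhang19}. The sinh-type window doubles this exponent \cite{KPT}, and the kernels of \cite{ChenZhang27} increase it further. Micchelli, Xu and Zhang \cite{Micchelli} studied the smallest error over all algorithms that use these samples. Huang and Zhang \cite{HuangZhang} recently showed that it lies between two absolute constant multiples of $n^{-1/2}\tan^{2n+1/2}(\delta/4)$.

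In all these optimality results the samples are prescribed. In practice one may also choose where to sample. Regularized formulas have been developed for perturbed grids, periodic nonuniform sets and zeros of sine-type functions \cite{Jiang,Selva,Strohmer,YangZhang}, and the recent bounds of \cite{Jiang} reach the exponent of the sinh-type window. Two questions remain. At a given sampling rate, can another sampling set, or another way of selecting $N$ of its points, do better than the nearest points of the uniform grid? And what is the best convergence rate on a given irregular set? We answer both as $N\to\infty$.

A {\it sampling set} $\Lambda$ is a multiset in $\bR$ with finitely many points in each bounded interval. Points and zeros are always counted with multiplicity. The {\it lower Beurling density} of $\Lambda$ is
$$
D^-(\Lambda):=\liminf_{L\to\infty}\ \inf_{a\in\bR}\frac{\#(\Lambda\cap[a,a+L))}{L}\in[0,\infty].
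$$
An algorithm for $f(t)$ reads at most $N$ samples from $\Lambda$. A node of multiplicity $k$ may be read up to $k$ times, and returns $f,f',\dots,f^{(k-1)}$ in this order. Each node may depend on $t$ and on the values already read, and the output is an arbitrary function of the data. For a finite multiset $X\subset\bR$, set
$$
\rho_\delta(X,t):=\sup\{|f(t)|:f\in\cB_\delta,\ \|f\|\le1,\ f\mbox{ vanishes on }X\}.
$$
The infimum over all algorithms of the worst error over $t\in\bR$ and $\|f\|\le1$ is
\begin{equation}\label{eN}
e_N(\Lambda,\delta):=\sup_{t\in\bR}\ \inf_{X\subseteq\Lambda,\ \#X\le N}\rho_\delta(X,t).
\end{equation}
This is standard \cite{TWW}. An algorithm that reads $X$ on zero data cannot distinguish $f$ from $-f$ when $f$ vanishes on $X$. Conversely, the interpolant of minimal norm on $X$ has error $\rho_\delta(X,t)$.

Our main result is stated in terms of
\begin{equation}\label{cE}
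\cE_N(\delta):=\sqrt{\frac{2\sin(\delta/2)}{\pi N}}\ \tan^N\frac\delta4 .
\end{equation}

\begin{theorem}\label{T1}
Let $0<\delta<\pi$. Then
$$
\lim_{N\to\infty}\frac{\inf\{e_N(\Lambda,\delta):D^-(\Lambda)\le1\}}{\cE_N(\delta)}
=\lim_{N\to\infty}\frac{e_N(\bZ,\delta)}{\cE_N(\delta)}=1 .
$$
\end{theorem}

Some comments on Theorem \ref{T1} are in order. The infimum is taken separately for each $N$, so the competing set may be designed for the given $N$ and $\delta$. It may contain clusters and nodes of high multiplicity, and the algorithm may use samples arbitrarily far from $t$. None of this improves the exponent, the power of $N$ or the constant. The order of the error for the nearest integers is due to \cite{HuangZhang}. The main new assertion is the lower bound for all sets and all selections.

The second result determines the convergence rate of every sampling set.

\begin{theorem}\label{T2}
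Let $\delta>0$, let $\Lambda$ be a sampling set, and let $D:=D^-(\Lambda)$. Then
$$
\lim_{N\to\infty}e_N(\Lambda,\delta)^{1/N}=
\begin{cases}\tan\dfrac{\delta}{4D},&\delta/\pi<D\le\infty,\\[1ex] 1,&D\le\delta/\pi.\end{cases}
$$
\end{theorem}

The threshold $\delta/\pi$ is the one in the theorems of Beurling and Landau on stable sampling \cite{Beurling,Landau}. Theorem \ref{T2} shows that above the threshold the density alone fixes the rate. No separation or regularity of $\Lambda$ is assumed.

The upper bounds come from an explicit formula. Let $x_1,\dots,x_N$ be the $N$ points of $\Lambda$ nearest to $t$, let $b>\max_j|x_j-t|$, and set
$$
w(z):=\frac{z-t}{b+\sqrt{b^2-(z-t)^2}},\qquad
W(z):=\frac{e^{\delta(b-\sqrt{b^2-(z-t)^2})}}{\sqrt{1-w(z)^2}}\prod_{j=1}^N\frac{(1-w(x_j)w(z))^2}{1+w(z)^2}.
$$
Let $(S_{N,b}f)(t)$ be the value at $t$ of the polynomial of degree less than $N$ that interpolates $fW$ at $x_1,\dots,x_N$ in the sense of Hermite. For distinct nodes,
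\begin{equation}\label{S}
(S_{N,b}f)(t)=\sum_{j=1}^Nf(x_j)W(x_j)\prod_{k\ne j}\frac{t-x_k}{x_j-x_k}.
\end{equation}
Weighted Lagrange formulas for bandlimited functions were used by Selva \cite{Selva}. Our weight comes from the Blaschke product method for the optimal recovery of analytic functions \cite{Osipenko}. For periodic sets it gives the exact cost of nonuniformity.

\begin{theorem}\label{T3}
Fix $0<\delta<\pi$, $m\in\bN$ and $\Lambda=\{\tau_1,\dots,\tau_m\}+m\bZ$, where the real numbers $\tau_k$ need not be distinct. Let $F_\Lambda(z):=\prod_{k=1}^m2\sin\frac{\pi(z-\tau_k)}m$. Then, as $N\to\infty$,
$$
\inf_{X\subseteq\Lambda,\ \#X\le N}\rho_\delta(X,t)=\Big(\frac12+o(1)\Big)|F_\Lambda(t)|\,\cE_N(\delta)
$$
uniformly in $t\in\bR$. The worst-case error of $S_{N,b}$ at $t$, with $b=N/(2\sin\frac\delta2)$, satisfies the same formula. Moreover $C_\Lambda:=\frac12\max_\bR|F_\Lambda|\ge1$, with equality if and only if $\Lambda$ is a translate of $\bZ$.
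\end{theorem}

All three lower bounds follow from a theorem on entire functions. It measures the loss in keeping $N$ arbitrary real zeros while the exponential type is reduced from $\pi$ to $\delta$.

\begin{theorem}\label{T4}
Let $m\in\bN$, $0<\eta<1$, and let $J\subset(0,\pi)$ be compact. There is $N_0$ such that the following holds for all $N\ge N_0$ and $\delta\in J$. If an entire function $F$ satisfies
\begin{equation}\label{cosh}
|F(x+iy)|\le\Big(2\cosh\frac{\pi y}m\Big)^m,\quad x,y\in\bR,
\end{equation}
and vanishes on a multiset $X$ of $N$ real points, then
$$
\rho_\delta(X,t)\ge\frac{1-\eta}2\,|F(t)|\,\cE_N(\delta),\quad t\in\bR.
$$
\end{theorem}

The proof uses compactness and gives no explicit $N_0$. We do not claim that $\bZ$ is exactly optimal for each finite $N$, and we do not treat noisy samples.

Section 2 proves Theorem \ref{T4} by potential theory. Section 3 analyzes the formula (\ref{S}) and deduces the other three theorems. Section 4 gives some numerical values.

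\section{Proof of Theorem \ref{T4}}

We first bound $\rho_\delta(X,0)$ from below, up to a power of $N$, by means of a Green function. A sharp inequality for Green functions then shows that a counterexample to Theorem \ref{T4} would have to be equidistributed on $[-N/2,N/2]$. For equidistributed points we give a second construction that loses only a factor $1+o(1)$.

We write $z=x+iy$ and $s_+:=\max\{s,0\}$, and $\bC_+$ is the upper half-plane. The symbol $[\zeta]$ denotes the measure with mass $\frac12$ at each of $\zeta$ and $\bar\zeta$; for real $\zeta$ it is a unit point mass. The Riesz measure of $u$ is $\frac1{2\pi}\Delta u$, so that of $\pi|y|$ is Lebesgue measure on $\bR$. A subharmonic function on $\bC$ whose Riesz measure is a locally finite sum of unit point masses equals $\log|f|$ for an entire function $f$. For standard potential theory we refer to \cite{HK,Ransford}. For $0<\delta<\pi$ and $\ell>0$, put
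$$
\lambda=\lambda(\delta):=\log\cot\frac\delta4,\qquad R=R(\delta):=\frac1{2\sin(\delta/2)},\qquad
\kappa(\ell):=2\arctan\frac1{\sinh\ell}.
$$
Then
\begin{equation}\label{const}
\kappa(\lambda)=\delta,\qquad\cosh\lambda=2R,\qquad\frac12\cE_N(\delta)=\frac{e^{-\lambda N}}{\sqrt{4\pi RN}}.
\end{equation}

Call $E\subset\bR\setminus\{0\}$ {\it admissible} if it is the union of two opposite closed half-lines and finitely many nondegenerate compact intervals. Let $G_E(z,\zeta)$ be the Green function of $\bC\setminus E$, extended by zero to $E\cup\{\infty\}$, and set
$$
G_E(z):=G_E(z,0),\qquad M_E:=\frac1\pi\int_\bR G_E(x)dx.
$$
We omit the subscript when $E$ is clear. The function $G$ is continuous and subharmonic on $\bC\setminus\{0\}$, and in each half-plane it is the Poisson integral of its boundary values. Hence $yG(iy)\to M$ as $y\to\infty$, and $\int G(x+iy)dx=\pi M$ for every $y$. Averaging over the disc with center $z$ and radius $|z|$ gives
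\begin{equation}\label{decay}
G(z)\le2M/|z|.
\end{equation}
For $E_0:=\bR\setminus(-1,1)$ we have $M=1$, and the Green function is
$$
G_0(z):=\log\Big|\frac{1+\sqrt{1-z^2}}z\Big|.
$$
For real $x$, $G_0(x)>\ell$ exactly when $|x|<1/\cosh\ell$. Therefore $\int(G_0(x)-\ell)_+dx=\kappa(\ell)$.

The first lemma says that $E_0$ is extremal. Its proof is a subordination argument. For related inequalities on means of Green functions, see \cite{Baernstein,BLP}.

\begin{lemma}\label{Lgreen}
Let $\ell>0$. For every admissible $E$,
\begin{equation}\label{green}
\int_\bR(G_E(x)-\ell)_+dx\le\kappa(\ell)M_E.
\end{equation}
Suppose that $M_{E_k}=1$ and $\int(G_{E_k}(x)-\ell)_+dx\to\kappa(\ell)$. Then $G_{E_k}\to G_0$ locally uniformly in $\bC\setminus\bR$, and $\sup_{|z|\ge\varepsilon}(G_{E_k}-G_0)_+\to0$ for every $\varepsilon>0$.
\end{lemma}
\begin{proof}
The set $K:=\{-1/x:x\in E\}\cup\{0\}$ is a finite union of compact intervals with $0$ in its interior. Let $\mu_K$ be its equilibrium measure, and set
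$$
g(z):=\int\log\Big(-\frac1z-s\Big)d\mu_K(s)-\log{\rm cap}\,K,\quad z\in\bC_+.
$$
Then $\re g=G>0$ and $0<\im g<\pi$, so $H:=\cosh g$ maps $\bC_+$ into itself. It is continuous up to $\bR\setminus\{0\}$. Since $G$ vanishes on the real line near $\infty$, reflection gives $g(z)=i\alpha+iM/z+O(z^{-2})$ there, with $\alpha=\pi\mu_K((0,\infty))\in(0,\pi)$. Thus $H(z)=\cos\alpha-M\sin\alpha/z+O(z^{-2})$. By the Nevanlinna representation,
\begin{equation}\label{nev}
H(z)=\cos\alpha+\int_\bR\frac{d\tau(s)}{s-z},
\end{equation}
where $\tau\ge0$ has mass $M\sin\alpha$, and $d\tau=\frac1\pi\im H(x)dx$ on $\bR\setminus\{0\}$.

Let $\gamma$ be the Green function of the complement of $[-1,1]$ with pole at $\infty$, so that $G=\gamma\circ H$. Let $\Psi$ be the Poisson integral in $\bC_+$ of the boundary values of $(\gamma-\ell)_+$. The function $(\gamma-\ell)_+$ is subharmonic, grows logarithmically and vanishes near $0$. Hence $\Phi:=\Psi-(\gamma-\ell)_+$ is positive and superharmonic in $\bC_+$. Comparison with a Green function of $\bC_+$ shows that for each $A>0$ there is $c_A>0$ with
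\begin{equation}\label{hopf}
\Phi(\zeta)\ge c_A\im\zeta,\quad\im\zeta\ge0,\ |\zeta|\le A.
\end{equation}
The positive harmonic function $\Psi\circ H$ dominates the Poisson integral of its boundary values. Therefore
\begin{align*}
\int_\bR\Psi(H(x))dx&\le\pi\lim_{y\to\infty}y\Psi(H(iy))
=M\sin\alpha\int_\bR\frac{(\gamma(s)-\ell)_+}{(s-\cos\alpha)^2}ds\\
&=M\sin\alpha\int_\ell^\infty\!\!\int_{|s|>\cosh v}\frac{ds\,dv}{(s-\cos\alpha)^2}
=M\sin\alpha\int_\ell^\infty\frac{2\cosh v\,dv}{\sinh^2v+\sin^2\alpha}.
\end{align*}
That is,
$$
\int_\bR(G(x)-\ell)_+dx+\int_\bR\Phi(H(x))dx\le2M\arctan\frac{\sin\alpha}{\sinh\ell},
$$
which proves (\ref{green}).

For the sequence $E_k$, the last inequality gives $\sin\alpha_k\to1$ and $\int\Phi(H_k(x))dx\to0$. By (\ref{decay}), $|H_k(x)|\le\cosh(2/|x|)$. So (\ref{hopf}) yields $\tau_k(\{|x|\ge\varepsilon\})\to0$ for every $\varepsilon>0$. By (\ref{nev}), $H_k(z)\to-1/z$ locally uniformly in $\bC_+$. Hence $G_{E_k}\to G_0$ there, and by symmetry in the lower half-plane. If $z_k\to z\ne0$, then the sub-mean inequality on small discs, (\ref{decay}) and bounded convergence give $\limsup G_{E_k}(z_k)\le G_0(z)$. Together with (\ref{decay}) for large $|z|$, this proves the last assertion.
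\end{proof}

For $\ell>0$, the set $\{G>\ell\}$ is a bounded domain whose Green function with pole $0$ is $G-\ell$. Let $\omega_\ell$ be its harmonic measure at $0$. This is also the Riesz measure of $(G-\ell)_+$ in $\bC\setminus\{0\}$.

\begin{lemma}\label{Ljensen}
Let $E$ be admissible and $\ell>0$. Let $F$ be entire with $F(0)\ne0$, and put $h:=\pi|y|-\log|F|$. If $F$ vanishes on a real multiset $X$, then
$$
\sum_{x\in X}(G(x)-\ell)_++\int h\,d\omega_\ell\le\int_\bR(G(x)-\ell)_+dx-\log|F(0)|.
$$
Equality holds if $X$ is the whole zero set of $F$.
\end{lemma}
\begin{proof}
The Poisson--Jensen formula in $\{G>\ell\}$ gives
$$
\int\log|F|\,d\omega_\ell=\log|F(0)|+\sum_{F(z)=0}(G(z)-\ell)_+,\qquad
\int\pi|y|\,d\omega_\ell=\int_\bR(G(x)-\ell)_+dx .
$$
Subtract the first identity from the second.
\end{proof}

Next we attach an admissible set to arbitrary points by solving an obstacle problem. Relaxing a problem on entire functions with prescribed zeros to one on subharmonic functions is a known device; see \cite{EY}.

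\begin{lemma}\label{Lcoarse}
There are absolute constants $c>0$ and $q\in\bN$ with the following property. For $0<\delta'<\delta\le\pi$ and every multiset $X=\{x_1,\dots,x_N\}\subset\bR\setminus\{0\}$, $N\ge1$, there is an admissible $E$ such that
$$
\rho_\delta(X,0)\ge c(\delta-\delta')^q\exp\Big(\delta'M_E-\sum_{j=1}^NG_E(x_j)\Big).
$$
\end{lemma}
\begin{proof}
The function $\beta(z):=\re\sqrt{1-z^2}-G_0(z)$ vanishes on $E_0$ and satisfies $2\partial_z\beta=\sqrt{1-z^2}/z$. Hence it is negative on $(-1,1)$, and its Riesz measure is $[0]$ plus the measure with density $\sqrt{x^2-1}/(\pi|x|)$ on $E_0$. Since $\beta-|y|\to0$ at $\infty$, the maximum principle gives $\beta\le|y|$. Put
$$
p(z):=\prod_j(z-x_j),\qquad Q:=\delta'|y|-\log|p|,\qquad u_*(z):=\sum_j\beta\big(\delta'(z-x_j)/N\big).
$$
Then $u_*-\log|p|$ is a subharmonic minorant of $Q$. The function $Q:\bC\to(-\infty,\infty]$ is continuous, and its subharmonic minorants are locally uniformly bounded above. So there is a largest one, $v$. By Poisson modification, $v$ is harmonic outside the closed set $E':=\{v=Q\}$. The subharmonic function $u:=v+\log|p|$ satisfies
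\begin{equation}\label{squeeze}
u_*\le u\le\delta'|y|.
\end{equation}

Since $u(z)\to-\infty$ as $z\to x_1$, the strong maximum principle in each half-plane shows that $E'\subset\bR$. By (\ref{squeeze}), $\bR\setminus E'$ is bounded. Each component $I$ of $\bR\setminus E'$ meets $X$. Indeed, otherwise the Hadamard representation of $u$, which has order at most one and a Riesz measure $\mu_u$ on $\bR$, would give $u''(x)=-\int(x-s)^{-2}d\mu_u(s)<0$ on $I$. A segment is not thin at its endpoints, so $u$ would tend to $0$ at both ends of $I$. Concavity would then contradict $u<0$ on $I$.

Thus $E'$ has finitely many components. Let $E$ be $E'$ without its isolated points. These points carry no Riesz mass, because $v$ is finite there. So $v$ is harmonic off $E$, and its restriction to $E$ is continuous. By the continuity principle, $v$ is continuous on $\bC$. Since $u=0$ on $E$ and $u\le\delta'|y|$, the Riesz measure $\mu$ of $v$ has density at most $\delta'/\pi\le1$. The function
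$$
u(z)-\delta'|y|+\sum_jG_E(z,x_j)-\frac{\delta'}\pi\int_\bR G_E(z,s)ds
$$
is harmonic off $E$, is bounded by (\ref{squeeze}), and tends to $0$ at $E$. It therefore vanishes. If $0\notin E$, then $E$ is admissible and
\begin{equation}\label{u0}
u(0)=\delta'M_E-\sum_jG_E(x_j).
\end{equation}

We now round $\mu$ to point masses. Let $n(s):=\int_0^sd\mu$ and $d(s):=\lfloor n(s)+\frac12\rfloor-n(s)$, so that $|d(s)|\le\min\{1,|s|\}$. For nonreal $z$, set
$$
V(z):=\re\int_\bR d(s)\Big(\frac1s+\frac1{z-s}\Big)ds.
$$
With an absolute constant $C$,
$$
|V(z)|\le\int_\bR\frac{2|z|\,ds}{(1+|s|)|z-s|}\le C\log(2+|z|)+C\Big(\log\frac1{|y|}\Big)_+,
$$
and $V(iy)\to0$ as $y\to0$. The Riesz charge of $V$ is the distributional derivative of $d$, which is a sum of unit point masses minus $\mu$. Hence $u+V=\log|g|$ off $\bR$ for an entire function $g$. This function vanishes on $X$, and $|g(0)|=e^{u(0)}$. Averaging over discs of radius one gives $|g(z)|\le C'(1+|z|)^{q-1}e^{\delta'|y|}$ with absolute $C'$ and $q\in\bN$. Put $\theta:=(\delta-\delta')/q$ and
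$$
f(z):=g(z)\Big(\frac{\sin\theta z}{\theta z}\Big)^q.
$$
By the Paley--Wiener theorem $f\in\cB_\delta$, and $\|f\|\le C''\theta^{-q}$. So $\rho_\delta(X,0)\ge2c(\delta-\delta')^qe^{u(0)}$ for an absolute $c>0$. If $0\notin E$, we conclude by (\ref{u0}). If $0\in E$, then $u(0)=0$, and the lemma holds with $\bR\setminus(-\frac15,\frac15)$ in place of $E$.
\end{proof}

In the rest of this section $N\to\infty$, possibly along a subsequence. We call multisets $X_N$ of $N$ real points {\it equidistributed} if $\frac1N\sum_{x\in X_N}[x/N]$ converges weakly to Lebesgue measure on $[-\frac12,\frac12]$. The next result shows that only such points can reach the critical exponent.

\begin{theorem}\label{Trigid}
Let $\delta_N\to\delta\in(0,\pi)$. Let $F_N$ be entire functions with $F_N(0)\ne0$ and $|F_N(z)|\le Ce^{\pi|y|}$, where $C$ is fixed. Suppose that $F_N$ vanishes on a multiset $X_N$ of $N$ real points, and that
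$$
\rho_{\delta_N}(X_N,0)\le|F_N(0)|\,e^{-\lambda(\delta)N+o(N)}.
$$
Then the $X_N$ are equidistributed.
\end{theorem}
\begin{proof}
We may assume $C=1$, so that $h_N:=\pi|y|-\log|F_N|\ge0$. Lemma \ref{Lcoarse} with $\delta'=\delta_N-1/N$ gives admissible sets whose data $G$ and $M$, which depend on $N$, satisfy
\begin{equation}\label{start}
\sum_{x\in X_N}G(x)\ge\lambda N+\delta M-\log|F_N(0)|-o(N+M).
\end{equation}
By Lemmas \ref{Lgreen} and \ref{Ljensen}, $\sum(G(x)-\ell)_+\le\kappa(\ell)M-\log|F_N(0)|$ for every $\ell>0$. Subtracting this from (\ref{start}), we get
\begin{equation}\label{trunc}
\sum_{x\in X_N}\big(\min\{G(x),\ell\}-\lambda\big)\ge(\delta-\kappa(\ell))M-o(N+M).
\end{equation}
The choice $\ell=\lambda/2$ shows that $N=O(M)$. Next write $G=\lambda+(G-\lambda)_+-(\lambda-G)_+$ in (\ref{start}), and apply Lemma \ref{Ljensen} with $\ell=\lambda$. This gives
\begin{equation}\label{slack}
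\sum_{x\in X_N}(\lambda-G(x))_++\int h_N\,d\omega_\lambda+\Big(\delta M-\int_\bR(G(x)-\lambda)_+dx\Big)\le o(M).
\end{equation}
All three terms are nonnegative, so each is $o(M)$.

Set $\widetilde G(z):=G(Mz)$, $\nu_N:=\frac1M\sum_{x\in X_N}[x/M]$ and $s:=\sin(\delta/2)$. By the third term of (\ref{slack}), the second part of Lemma \ref{Lgreen} applies to $\widetilde G$. Since $G_0(x)<\lambda$ for $|x|>s$, the first term then gives $\nu_N(\{|x|\ge s+\varepsilon\})\to0$ for every $\varepsilon>0$. So every subsequence of $\nu_N$ has a further subsequence that converges weakly, without loss of mass, to a measure $\nu$ on $[-s,s]$. We also have $\min\{\widetilde G,\ell\}\le\min\{G_0,\ell\}+o(1)$ uniformly. Divide (\ref{trunc}) by $M$, pass to the limit, and let $\ell\to\infty$. The result is
\begin{equation}\label{full}
\int(G_0-\lambda)d\nu\ge\delta=\int_{-s}^s(G_0(x)-\lambda)dx.
\end{equation}

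We claim that $\nu$ is dominated by Lebesgue measure. The Riesz measures of $(\widetilde G-\lambda)_+$ converge in $\bC_+$ to that of $(G_0-\lambda)_+$, which is not zero. So their mass on some compact set $K\subset\bC_+$ stays bounded below. By the second term of (\ref{slack}), the subharmonic functions
$$
P_N(z):=M^{-1}\log|F_N(Mz)|\le\pi|y|
$$
satisfy $\max_K(P_N-\pi y)\to0$. By the compactness theorem for subharmonic functions and Hartogs' lemma (\cite{Hormander}, Theorem 4.1.9), a subsequence converges in $L^1_{\rm loc}(\bC)$ to a subharmonic function $P\le\pi|y|$ with $\max_K(P-\pi y)=0$. Hence $P=\pi y$ in $\bC_+$. The same argument applies in the lower half-plane. Thus the Riesz measures of $P_N$ tend to Lebesgue measure on $\bR$. They dominate $\nu_N$, which proves the claim.

Since $G_0>\lambda$ on $(-s,s)$, the claim and (\ref{full}) force $\nu$ to be Lebesgue measure on $[-s,s]$. Therefore the whole sequence $\nu_N$ has this limit, and $N/M\to2s$. Rescaling completes the proof.
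\end{proof}

For equidistributed points we need a finer rounding. We use Totik's method of placing zeros at centers of mass \cite{Totik}. Below, $A\asymp B$ means that $A/B$ lies between two positive constants independent of $N$ and of the other variables.

\begin{lemma}\label{Latom}
Let $a_N\to-R$ and $b_N\to R>0$. Let $\varphi_N$ be continuous functions on $\bR$ that vanish on $[a_N,b_N]$, satisfy $\varphi_N(x)\asymp\min\{1,\dist(x,[a_N,b_N])^{1/2}\}$ elsewhere, and converge locally uniformly on $\{|x|>R\}$. Then for large $N$ there are differences $V_N$ of subharmonic functions such that:
\begin{enumerate}
\item[\rm(i)] the Riesz charge of $V_N$ is a locally finite sum of unit point masses minus $\varphi_N(x/N)dx$;
\item[\rm(ii)] $V_N(0)\ge0$, and $V_N\le C$ on $\bC$ with $C$ independent of $N$;
\item[\rm(iii)] $e^{2V_N(Nx)}dx\to2\,dx$ weakly on each compact interval in $\{|x|>R\}$.
\end{enumerate}
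\end{lemma}
\begin{proof}
Let $d\mu:=\varphi_N(x/N)dx$. Divide $[Nb_N,\infty)$ into consecutive intervals $I_1,I_2,\dots$ of $\mu$-measure one, and put
$$
\xi_k:=\int_{I_k}s\,d\mu(s),\qquad v_k(z):=\log|z-\xi_k|-\int_{I_k}\log|z-s|\,d\mu(s).
$$
Do the same on $(-\infty,Na_N]$, and let $V_N$ be the sum of all these functions. By the concavity of the logarithm, each of them is nonnegative at $0$.

We have $|I_k|\asymp\max\{1,(N/k)^{1/3}\}$, and the density of $\mu$ on $I_k$ is $O(1/|I_k|)$. Hence $v_k(z)\le C$ when $\dist(z,I_k)\le|I_k|$. Taylor's formula at $\xi_k$ gives
$$
|v_k(z)|\le|I_k|^2/\dist(z,I_k)^2.
$$
Suppose that the point of $[Nb_N,\infty)$ nearest to $z$ lies in $I_n$, and that $|k-n|\ge2$. Then $\dist(z,I_k)\ge c|k-n|\min\{|I_k|,|I_n|\}$ and $|I_k|\le C|k-n|^{1/3}|I_n|$. Therefore
\begin{equation}\label{tail}
|v_k(z)|\le C|k-n|^{-4/3}.
\end{equation}
The left half-line is treated in the same way. This proves (i) and (ii).

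For (iii), take indices $n=n_N$ with $\xi_n/N\to x_0>R$, and let $d:=\lim\varphi_N(x_0)>0$. On $I_n$, the terms from the left half-line contribute $O(N^{-2/3})$. For fixed $j$, the interval $I_{n+j}-\xi_n$ tends to $[(j-\frac12)/d,(j+\frac12)/d]$. So for $0<|x|<1/(2d)$,
$$
v_{n+j}(\xi_n+x)\to v(xd-j),\qquad v(z):=\log|z|-\int_{-1/2}^{1/2}\log|z-s|\,ds.
$$
Moreover
$$
\sum_{j\in\bZ}v(z-j)=\log|2\sin\pi z|-\pi|y|,
$$
because both sides are periodic, have the same Riesz charge, and tend to $0$ as $|y|\to\infty$. By (\ref{tail}), $V_N(\xi_n+x)\to\log|2\sin(\pi xd)|$. By (ii) and bounded convergence, the mean of $e^{2V_N}$ over $I_n$ tends to $2$. The indices were arbitrary, so this holds uniformly for $\xi_n/N$ in compact subsets of $(R,\infty)$. The same is true on the left, and (iii) follows.
\end{proof}

The next construction adapts the usual one-interval solution of an equilibrium problem with an external field \cite{SaffTotik}. The $o(N)$ outlying points are first moved off the real axis.

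\begin{theorem}\label{Tfine}
Let $\delta_N\to\delta\in(0,\pi)$, $\lambda_N:=\lambda(\delta_N)$, $R:=R(\delta)$ and $0<\eta<1$. Let $X_N\subset\bR\setminus\{0\}$ be equidistributed. Then there are $a_N\to-R$ and $b_N\to R$ such that, for $E_N:=\bR\setminus(Na_N,Nb_N)$ and all large $N$,
$$
\rho_{\delta_N}(X_N,0)\ge\frac{1-\eta}{\sqrt{4\pi RN}}\exp\Big(\delta_NM_{E_N}-\sum_{x\in X_N}\max\{G_{E_N}(x),\lambda_N\}\Big).
$$
\end{theorem}
\begin{proof}
{\it Step 1: an auxiliary measure.} Fix $\frac12<R_1<R_2<R$. We have $G_0(R_1/R)<\lambda$, and $G_0$ is continuous on the Riemann sphere away from $0$. So for all small $\varepsilon>0$,
\begin{equation}\label{outlier}
\sup_{x\in\bR,\ |x|\ge R_1}G_0\big((1+i\varepsilon)x/R\big)+\log|1+i\varepsilon|<\lambda.
\end{equation}
Put
$$
\nu_*:=\tfrac12[i\varepsilon]+\tfrac14[(1+i\varepsilon)R]+\tfrac14[-(1+i\varepsilon)R].
$$
As $\varepsilon\to0$, the integral of $G_0(\zeta/R)+\log|\zeta|$ against $\nu_*$ tends to $\frac12\log(2R)+\frac12\log R$. We fix $\varepsilon$ so small that (\ref{outlier}) holds and
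\begin{equation}\label{szego}
\exp\Big(-\int\big(G_0(\zeta/R)+\log|\zeta|\big)d\nu_*(\zeta)\Big)>\frac{1-\eta}{\sqrt2R}.
\end{equation}
Write $X_N=\{Ns_1,\dots,Ns_N\}$. Set $\zeta_j:=s_j$ if $|s_j|\le R_1$, and $\zeta_j:=(1+i\varepsilon)s_j$ otherwise. Define
$$
\sigma_N:=\frac1N\Big(\nu_*+\sum_{j=1}^N[\zeta_j]\Big).
$$
These measures are symmetric about $\bR$ and are supported on
$$
\Sigma:=[-R_1,R_1]\cup\{\pm i\varepsilon\}\cup\{(1\pm i\varepsilon)x:x\in\bR,\ |x|\ge R_1\}.
$$
They tend weakly to Lebesgue measure on $[-\frac12,\frac12]$, and their mass off $[-R_1,R_1]$ tends to $0$.

{\it Step 2: the endpoints.} For $(c,d)$ near $(0,R)$, let $E:=\bR\setminus(c-d,c+d)$. Let $r(z):=\sqrt{d^2-(z-c)^2}$ be the branch with positive real part on $\bC\setminus E$. Consider the two real equations
\begin{equation}\label{ends}
\int\frac{d\sigma_N(\zeta)}{r(\zeta)}=\delta_N,\qquad\int\frac{\zeta-c}{r(\zeta)}d\sigma_N(\zeta)=0.
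\end{equation}
The integrands are jointly continuous and uniformly bounded for $\zeta\in\Sigma$. Hence the left-hand sides converge, uniformly for $(c,d)$ near $(0,R)$, to
$$
\Big(\arcsin\frac{1/2-c}d+\arcsin\frac{1/2+c}d,\ \ r(-\tfrac12)-r(\tfrac12)\Big).
$$
At $(0,R)$ this map has the value $(\delta,0)$, and its Jacobian matrix is antidiagonal with nonzero entries. By Brouwer degree, (\ref{ends}) has solutions $(c_N,d_N)\to(0,R)$ for large $N$. From now on we use these values, and set $a_N:=c_N-d_N$ and $b_N:=c_N+d_N$.

{\it Step 3: the potential.} Define
$$
u(z):=\delta_N\re r(z)-\int G_E(z,\zeta)d\sigma_N(\zeta).
$$
For $z=c+d\sin\theta$ and $\zeta=c+d\sin\phi$ with $|\re\theta|,|\re\phi|<\frac\pi2$, we have
$G_E(z,\zeta)=\log|\cos\frac{\theta+\bar\phi}2/\sin\frac{\theta-\phi}2|$. Differentiation gives
\begin{equation}\label{dG}
2\partial_z\big(G_E(z,\zeta)+G_E(z,\bar\zeta)\big)=-\frac1{r(z)}\Big(\frac{r(\zeta)}{z-\zeta}+\frac{r(\bar\zeta)}{z-\bar\zeta}\Big).
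\end{equation}
Taking $\zeta=0$ and $z\to i\infty$, we find $M_E=r(0)$. Since $r(\zeta)^2-r(z)^2=(z-\zeta)(z+\zeta-2c)$, equations (\ref{ends}) and (\ref{dG}) give
\begin{equation}\label{du}
2\partial_zu=r(z)\psi_N(z),\qquad\psi_N(z):=\int\frac{d\sigma_N(\zeta)}{r(\zeta)(z-\zeta)}.
\end{equation}
For real $|x|\ge R_2$ and $\zeta\in\Sigma$, the ratio $x/(x-\zeta)$ is bounded. So the real functions $x\psi_N(x)$ converge uniformly on $|x|\ge R_2$ to
$$
\int_{-1/2}^{1/2}\frac x{x-s}\,\frac{ds}{\sqrt{R^2-s^2}},
$$
which lies between two positive constants. On the upper side of $E$ we have $r(x)=-i\,{\rm sgn}(x)|r(x)|$, and so $\partial_yu=|r\psi_N|$ there. It follows that the Riesz measure of $u$ is $\sigma_N+\varphi_N(x)dx$, where $\varphi_N:=\frac1\pi|r\psi_N|$ on $E$ and $\varphi_N:=0$ elsewhere. These densities satisfy the hypotheses of Lemma \ref{Latom}.

We claim that for large $N$
\begin{equation}\label{neg}
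u\le0\mbox{ on }\bR,\qquad\mbox{and that}\quad\limsup_{N\to\infty}\max_Ku<0\mbox{ for each compact }K\subset(-R,R).
\end{equation}
If we discard the nonreal part of $\sigma_N$ and truncate $G_E$ at a fixed height, then $u$ increases, and the resulting functions converge uniformly on $K$. Letting the height tend to $\infty$ gives $\limsup\max_Ku\le\max_Ku_\infty$. Here $u_\infty$ is defined like $u$, with $\delta$, $(c,d)=(0,R)$ and Lebesgue measure on $[-\frac12,\frac12]$. It is even and continuous, and $u_\infty(R)=0$. Formula (\ref{du}) also holds for $u_\infty$, and yields
$$
u_\infty'(R\sin\theta)={\rm p.v.}\int_{-\delta/2}^{\delta/2}\frac{\cos\theta\,d\phi}{\sin\theta-\sin\phi}
=\log\Big|\frac{\sin(\theta+\delta/2)}{\sin(\theta-\delta/2)}\Big|>0
$$
for $0<\theta<\frac\pi2$, $\theta\ne\frac\delta2$. Thus $u_\infty<0$ on $(-R,R)$. This proves the second part of (\ref{neg}), and the first part on $[-R_2,R_2]$. On the rest of $\bR$, note that $u=0$ on $E$, and that by (\ref{du}) $u$ decreases on $[a_N,-R_2]$ and increases on $[R_2,b_N]$.

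{\it Step 4: the entire function.} Take $V_N$ from Lemma \ref{Latom}. The right-hand side of
$$
\log|f(Nz)|=Nu(z)+V_N(Nz)+\sum_{j=1}^N\log|z-s_j|-N\int\log|z-\zeta|\,d\sigma_N(\zeta)
$$
has a Riesz measure made of unit point masses, among them those at the $s_j$. So this equation defines an entire function $f$ that vanishes on $X_N$. For fixed $N$ and large $|z|$ we have $\log|f(z)|\le\delta_N|y|+O(1)$. For real $x$ we have $|x-s_j|\le|x-\zeta_j|$, and hence
$$
|f(Nx)|^2\le e^{2Nu(x)+2V_N(Nx)}\chi(x),\qquad
\chi(x):=\frac1{|x-i\varepsilon|\,|x^2-(1+i\varepsilon)^2R^2|^{1/2}}.
$$
The function $\chi$ is continuous and integrable, so $f\in\cB_{\delta_N}$. By (\ref{neg}) and parts (ii) and (iii) of Lemma \ref{Latom},
\begin{equation}\label{norm}
\limsup_{N\to\infty}\frac{\|f\|^2}N\le2\int_{|x|>R}\chi(x)dx\le2\int_{|x|>R}\frac{dx}{|x|\sqrt{x^2-R^2}}=\frac{2\pi}R.
\end{equation}
Since $V_N(0)\ge0$ and $Nr(0)=M_{E_N}$,
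$$
\log|f(0)|\ge\delta_NM_{E_N}-\sum_{j=1}^N\Big(G_E(\zeta_j)+\log\Big|\frac{\zeta_j}{s_j}\Big|\Big)-\int\big(G_E(\zeta)+\log|\zeta|\big)d\nu_*(\zeta).
$$
Now $G_E(\zeta)\to G_0(\zeta/R)$ uniformly outside each neighborhood of $0$. The $j$th term of the sum equals $G_{E_N}(Ns_j)$ if $|s_j|\le R_1$. Otherwise it is less than $\lambda_N$ for large $N$, by (\ref{outlier}). We estimate the last integral by (\ref{szego}) and divide by $\|f\|$. As $\sqrt2R\sqrt{2\pi N/R}=\sqrt{4\pi RN}$, the theorem follows from (\ref{norm}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{T4}:}
Suppose that the theorem fails. After translations, there are $N\to\infty$, $\delta_N\to\delta\in J$, functions $F_N$ satisfying (\ref{cosh}), and multisets $X_N$ of $N$ real zeros of $F_N$, such that
\begin{equation}\label{contra}
\rho_{\delta_N}(X_N,0)<\frac{1-\eta}2|F_N(0)|\,\cE_N(\delta_N).
\end{equation}
In particular $F_N(0)\ne0$. By Theorem \ref{Trigid}, the $X_N$ are equidistributed. Apply Theorem \ref{Tfine} with $\eta/2$, and write $\max\{G,\lambda_N\}=\lambda_N+(G-\lambda_N)_+$. Since $\kappa(\lambda_N)=\delta_N$, Lemmas \ref{Lgreen} and \ref{Ljensen} for $E_N$ give
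$$
\rho_{\delta_N}(X_N,0)\ge\frac{1-\eta/2}{\sqrt{4\pi RN}}\,|F_N(0)|\,e^{-\lambda_NN}\exp\Big(\int h_N\,d\omega_{\lambda_N}\Big),
$$
where $h_N:=\pi|y|-\log|F_N|\ge-m\log(1+e^{-2\pi|y|/m})$ by (\ref{cosh}). After scaling by $1/N$, the measures $\omega_{\lambda_N}$ converge weakly to the image of the uniform distribution on $|w|=e^{-\lambda}$ under $w\mapsto2Rw/(1+w^2)$. This limit gives no mass to $\bR$. So the $\omega_{\lambda_N}$-measure of any fixed horizontal strip tends to $0$, and $\liminf\int h_N\,d\omega_{\lambda_N}\ge0$. By (\ref{const}), this contradicts (\ref{contra}). \hfill$\Box$

\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

Two more lemmas are required. The first bounds the error of the formula (\ref{S}).

\begin{lemma}\label{Lupper}
Let $\delta>0$, and let $t,x_1,\dots,x_N,b$ be as in the definition of $S_{N,b}$. There is a number $\Theta\in[0,1]$ such that
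$$
|f(t)-(S_{N,b}f)(t)|\le\sqrt{\frac\Theta{2\pi b}}\ e^{\delta b}\prod_{j=1}^N|w(x_j)|\ \|f\|,\quad f\in\cB_\delta.
$$
Moreover, $\Theta\to\frac12$ as $N\to\infty$ if $\delta<\pi$ is fixed, $b=R(\delta)N$, the points $x_j-t$ are equidistributed, and $\max_j|x_j-t|/N\to\frac12$.
\end{lemma}
\begin{proof}
We may take $t=0$. Then $w$ maps $\Omega:=\bC\setminus bE_0$ conformally onto the unit disc, with inverse $z=2bw/(1+w^2)$. The function $W$ is holomorphic in $\Omega$, and $W(0)=1$. Put $w_j:=w(x_j)$, $p(z):=\prod(z-x_j)$ and $B(w):=\prod\frac{w-w_j}{1-w_jw}$. Note that
$$
z-x_j=2b\,\frac{(w-w_j)(1-w_jw)}{(1+w^2)(1+w_j^2)}.
$$
Hermite's remainder formula therefore gives
$$
f(0)-(S_{N,b}f)(0)=\frac1{2\pi i}\oint\frac{p(0)}{p(z)}f(z)W(z)\frac{dz}z
=\frac{B(0)e^{\delta b}}{2\pi i}\oint f(z)A(z)\frac{dz}z,
$$
where
$$
A(z):=\frac{e^{-\delta\sqrt{b^2-z^2}}}{B(w)\sqrt{1-w^2}}
$$
and the contour lies in $\Omega$ and surrounds $0$ and the nodes. We have $\re\sqrt{b^2-z^2}\ge|y|$, and $f(z)e^{-\delta|y|}\to0$ as $z\to\infty$. Also $A(z)=O(|z\mp b|^{-1/4})$ at $\pm b$. So the contour can be moved onto the two sides of $bE_0$, where $A$ takes conjugate values. Thus
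$$
|f(0)-(S_{N,b}f)(0)|=\frac{|B(0)|e^{\delta b}}\pi\Big|\int_{|x|>b}f(x)\im A(x+i0)\frac{dx}x\Big|.
$$
On the upper side, $w=e^{i\phi}$ and $x=b/\cos\phi$ with $0<\phi<\pi$. There $A=e^{i\vartheta(\phi)}/\sqrt{2\sin\phi}$ with $\vartheta$ real, and $dx/x^2=\sin\phi\,d\phi/b$. The Cauchy--Schwarz inequality gives the stated bound with
$$
\Theta:=\frac1\pi\int_0^\pi\sin^2\vartheta(\phi)\,d\phi.
$$

On the upper side we also have $\sqrt{b^2-z^2}=-ib\tan\phi$, so
$$
\vartheta'(\phi)=\frac{\delta b}{\cos^2\phi}-\sum_{j=1}^N\frac{\sqrt{b^2-x_j^2}}{b-x_j\cos\phi}-\frac12.
$$
Under the additional hypotheses, $\vartheta'/N$ converges in $C^1$ on compact subsets of $[0,\pi]\setminus\{\frac\pi2\}$. The limit is analytic there and tends to $+\infty$ at $\frac\pi2$, so it has finitely many zeros. Integration by parts outside small neighborhoods of these zeros and of $\frac\pi2$ shows that $\int_0^\pi e^{2i\vartheta}d\phi\to0$. Hence $\Theta\to\frac12$.
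\end{proof}

The second lemma finds one point $t$ that is bad for all selections of samples at once.

\begin{lemma}\label{Lpoint}
Let $D^-(\Lambda)<1$ and $N\in\bN$. There is $t\in\bR$ with the following property. Every $X\subseteq\Lambda$ with $\#X\le N$ is contained in a multiset of exactly $N$ real zeros of an entire function $F$ with $|F(t)|=2$ and $|F(z)|\le2\cosh\pi y$.
\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ with $D^-(\Lambda)<1-3\varepsilon$. There are arbitrarily long intervals $I=[a,a+L)$ that contain at most $(1-3\varepsilon)L$ points of $\Lambda$. Take one with $\varepsilon L\ge1$, and set
$$
k:=\lceil\varepsilon L\rceil,\qquad T(z):=C\sin^k\frac{\pi(z-a)}L\prod_{x\in\Lambda\cap I}\sin\frac{\pi(z-x)}L.
$$
Then $T$ has exponential type at most $(1-\varepsilon)\pi$, and $|T|$ has period $L$. Choose $C>0$ and $t\in I$ so that $|T(t)|=\max_\bR|T|=2$. Let $d$ be the distance from $t$ to the nearer endpoint of $I$. At that endpoint $T$ vanishes to order at least $k$. So Taylor's formula and Bernstein's inequality give $1\le(\pi d)^k/k!$, whence $d\ge k/(e\pi)$. We take $L$ so large that $d\ge N/(2\varepsilon)$.

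Given $X$, enlarge it to $N$ points by adding real points outside $I$, and put
$$
F(z):=T(z)\prod_{x\in X\setminus I}\cos\frac{\pi(z-t)}{2(x-t)}.
$$
This function vanishes on $X$, is real on $\bR$, and satisfies $|F(t)|=\max_\bR|F|=2$. Its type is at most $(1-\varepsilon)\pi+\pi N/(2d)\le\pi$. By the Duffin--Schaeffer inequality (\cite{Boas}, Section 6.2), an entire function of type at most $\pi$ that is real and bounded by $2$ on $\bR$ is bounded by $2\cosh\pi y$ on $\bC$.
\end{proof}

We shall also use the effect of a dilation. For $s>0$,
\begin{equation}\label{scale}
e_N(\Lambda,\delta)=\sqrt s\,e_N(s\Lambda,\delta/s),\qquad D^-(s\Lambda)=D^-(\Lambda)/s.
\end{equation}

\noindent{\bf Proof of Theorem \ref{T3}:}
The function $F_\Lambda$ satisfies (\ref{cosh}), and its zero set is $\Lambda$. Every $X\subseteq\Lambda$ with $\#X\le N$ can be enlarged within $\Lambda$ to $N$ points. So the lower bound follows from Theorem \ref{T4}.

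For the upper bound we may assume $t\notin\Lambda$, because $S_{N,b}$ is exact on $\Lambda$. We translate $t$ to $0$; the estimates below are uniform in $\tau_1,\dots,\tau_m$. Let $b=RN$ and $G(z):=G_0(z/b)=-\log|w(z)|$. For real $x$, $G(x)>\lambda$ exactly when $|x|<N/2$. The $N$ nearest points differ from $\Lambda\cap(-N/2,N/2)$ by $O(1)$ points. These satisfy $|x|=N/2+O(1)$, and hence $G(x)-\lambda=O(1/N)$. By the equality case of Lemma \ref{Ljensen},
$$
\sum_{j=1}^NG(x_j)=\lambda N+\delta b-\log|F_\Lambda(0)|-\int h\,d\omega_\lambda+O(1/N),
$$
where $h:=\pi|y|-\log|F_\Lambda|$ satisfies $|h|\le-m\log(1-e^{-2\pi|y|/m})$. The measure $\omega_\lambda$ is the image of $d\phi/(2\pi)$ under $z=2bw/(1+w^2)$, $w=e^{-\lambda+i\phi}$. On this curve $|y|\ge cN|\sin\phi|$. Dominated convergence gives $\int|h|\,d\omega_\lambda\to0$. Therefore
$$
e^{\delta b}\prod_{j=1}^N|w(x_j)|=(1+o(1))\,|F_\Lambda(0)|\,e^{-\lambda N}.
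$$
The second part of Lemma \ref{Lupper} applies along any sequence of translates of $\Lambda$, so $\Theta\to\frac12$ uniformly. The upper bound now follows from that lemma and (\ref{const}).

Finally, $2C_\Lambda$ is the maximum modulus on the unit circle of
$$
P(\zeta):=\prod_{k=1}^m(\zeta-e^{2\pi i\tau_k/m})=\zeta^m+\dots+c_0,\qquad|c_0|=1.
$$
The mean of $P$ over the $m$ roots of $\zeta^m=c_0$ is $2c_0$, so $C_\Lambda\ge1$. If $C_\Lambda=1$, then $P=2c_0$ at all these roots, and so $P(\zeta)=\zeta^m+c_0$. This means that $\Lambda$ is a translate of $\bZ$. The converse is clear. \hfill$\Box$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{T1}:}
Theorem \ref{T3} with $m=1$ gives $e_N(\bZ,\delta)/\cE_N(\delta)\to1$. For the lower bound, let $0<\eta<1$, and take $N_0$ from Theorem \ref{T4} with $m=1$ and $J=[\delta/2,\delta]$. Let $N\ge N_0$, $D^-(\Lambda)\le1$ and $1<s\le2$. Lemma \ref{Lpoint} applies to $s\Lambda$. Together with (\ref{scale}) and Theorem \ref{T4}, it gives
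$$
e_N(\Lambda,\delta)\ge e_N(s\Lambda,\delta/s)\ge(1-\eta)\,\cE_N(\delta/s).
$$
Letting $s\to1$, we obtain $e_N(\Lambda,\delta)\ge(1-\eta)\cE_N(\delta)$. Since $N_0$ does not depend on $\Lambda$, the theorem follows. \hfill$\Box$

\vspace{2ex}
\noindent{\bf Proof of Theorem \ref{T2}:}
If $s>\max\{D,\delta/\pi\}$, then (\ref{scale}) and Theorem \ref{T1} give
$$
\liminf_{N\to\infty}e_N(\Lambda,\delta)^{1/N}\ge\tan\frac\delta{4s}.
$$
Letting $s$ decrease to $\max\{D,\delta/\pi\}$ proves the lower bound for finite $D$. For $D=\infty$ it is trivial. Since $e_N(\Lambda,\delta)\le\sqrt{\delta/\pi}$, the case $D\le\delta/\pi$ is settled.

For the remaining upper bound, by (\ref{scale}) it suffices to show that $\limsup e_N(\Lambda,\delta)^{1/N}\le e^{-\lambda}$ whenever $D\ge1$ and $\delta<\pi$. Let $1/(2R)<D'<1$. There is $K\ge0$ such that every interval of length $L$ contains at least $D'L-K$ points of $\Lambda$. So for every $t$, the $j$th nearest point satisfies $|x_j-t|\le(j+K)/(2D')$. For large $N$ we may thus take $b=RN$, and
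$$
-\frac1N\sum_{j=1}^N\log|w(x_j)|\ge\frac1N\sum_{j=1}^NG_0\Big(\frac{j+K}{2D'RN}\Big)\longrightarrow\int_0^1G_0\Big(\frac x{2D'R}\Big)dx.
$$
As $D'\to1$, the last integral tends to $\lambda+R\kappa(\lambda)=\lambda+\delta R$. By Lemma \ref{Lupper}, the worst-case error of $S_{N,b}$ is at most $e^{-\lambda N+o(N)}$, uniformly in $t$. \hfill$\Box$

\section{Numerical illustrations}

The numbers in this section are values of closed formulas, not results of simulations.

Let $\delta=\pi/4$ and $N=2n$. Table \ref{Tab1} compares the lower error bound for the Gaussian regularized series, quoted from Table 1 of \cite{Lin}, with the leading term $\cE_N(\delta)$ of the smallest error at density one.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}\hline
 & Gaussian lower bound \cite{Lin} & $\cE_{2n}(\pi/4)$\\ \hline
$n=7$ & 7.58e-07 & 2.00e-11\\ \hline
$n=13$ & 3.57e-10 & 5.64e-20\\ \hline
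$n=19$ & 2.08e-13 & 1.79e-28\\ \hline
$n=25$ & 1.32e-16 & 5.98e-37\\ \hline
\end{tabular}
\caption{The Gaussian method and the optimal leading term for $\delta=\pi/4$.}\label{Tab1}
\end{table}

The leading term has the right size even for two samples. Solving the $2\times2$ Gram system gives
$$
\rho_\delta(\{0,1\},\tfrac12)^2=\frac1\pi\Big(\delta-\frac{8\sin^2(\delta/2)}{\delta+\sin\delta}\Big).
$$
The ratio $\rho_\delta(\{0,1\},\frac12)/\cE_2(\delta)$ is about $0.84$, $0.84$ and $0.83$ for $\delta=\frac\pi4$, $\frac\pi2$ and $\frac{3\pi}4$.

By Theorem \ref{T3}, a periodic set of density one has $e_N(\Lambda,\delta)\sim C_\Lambda\cE_N(\delta)$, and $C_\Lambda$ does not depend on $\delta$. For two interleaved channels $\Lambda=\{0,1+\theta\}+2\bZ$ with timing offset $|\theta|\le1$, we find $C_\Lambda=1+|\sin(\pi\theta/2)|$. For samples of $f,f',\dots,f^{(m-1)}$ on $m\bZ$, we find $C_\Lambda=2^{m-1}$.

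\end{document}
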